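# Lock Time of the Adaptive Distributed Observer for an Uncertain Leader: A Laplacian Growth Law on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive distributed observer of Wang and Huang learns the unknown frequency of a harmonic leader from any initial guess. In this paper, we determine how long this takes, and in which order the followers learn, when the initial frequency errors are large and comparable. The network is static, unweighted and undirected, and the gains are arbitrary but fixed. We first show that the observer follows a Laplacian growth process. The followers that have locked form an electrical network fed by the leader, and the squared frequency error of every other follower falls at a rate proportional to the square of the current it receives. If the state estimates start at zero and all frequency errors start at size $\Delta$, the lock time is $\mathcal T\Delta^2/(2\mu_1\mu_2r^2)+O(\log\Delta)$, where $\mu_1,\mu_2$ are the gains, $r$ is the leader's amplitude, and $\mathcal T$ is a computable graph invariant. We then optimize $\mathcal T$ over networks with $N$ followers. If the leader has $p$ children, the minimum is of order $1+N^{4/3}p^{-5/3}$. The maximum over all networks is $(1+o(1))N^4/16$. Finally, we obtain the leading term of the integral squared tracking error of Euler–Lagrange followers for a single-tone leader of high frequency.

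## I. Introduction

Many cooperative control laws rely on a distributed observer, which supplies every follower with an estimate of the leader's state. The observer of [2] needs the leader's system matrix at every follower, and that of [3] needs it at the children of the leader. Wang and Huang [1] removed this requirement for leaders that generate sinusoids. On an undirected network, their observer recovers the state and the excited frequencies for all positive gains and all initial conditions.

This result has been developed in several directions. Reference [4] showed that the convergence is exponential, and reference [5] treated acyclic digraphs. Reference [6] obtained exponential convergence on general digraphs, for frequencies and initial conditions in given compact sets and a sufficiently large coupling gain. An output-based design, assuming a known bound on the frequencies, was given in [7]. These works do not determine the transient when the gains are fixed and the frequency is far from its initial estimate. Yet covering this case without a prior bound is a main attraction of [1].

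For a single second-order phase-locked loop, it is classical that the pull-in time is approximately quadratic in the detuning [8]. Strongly forced adaptive frequency oscillators were analyzed in [9], and entrainment of Kuramoto networks by a pacemaker was studied in [10], [11]. To our knowledge, no network counterpart of the pull-in formula is known for the observer of [1].

In this paper, we prove such a formula for undirected unweighted networks and large, comparable initial frequency errors. It follows from an approximation of the whole transient by a growth process on the graph (Theorem 1). This process is a deterministic, internally fed version of the dielectric breakdown model [12] with exponent two. With exponent one, it would be the divisible sandpile [13]. We then find the smallest possible coefficient of the formula up to an absolute factor (Theorem 2), and the largest one asymptotically (Theorem 3). With one child of the leader, the best networks have a coefficient of order $N^{4/3}$, while the complete network has $N^2+1$. Keeping the coefficient bounded takes order $N^{4/5}$ children, and this many suffice.

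Section II formulates the problem, and Section III introduces the growth process. Section IV shows that the observer follows it, and Section V treats the extremal networks. Euler–Lagrange followers are considered in Section VI. An example and concluding remarks are given in Sections VII and VIII.

**Notation:** $\jmath=\sqrt{-1}$, $\mathbf 1$ is the vector of ones, and $x^*$ is the conjugate transpose of $x$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For index sets $L,U$, we write $x_L$ and $H_{LU}$ for the corresponding subvector and submatrix. Inequalities between vectors are entrywise.

## II. Problem Formulation and Assumptions

Consider the leader

$$
\dot v=S(\omega)v,\qquad S(\omega)=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix},\qquad r=\|v(0)\|>0, \tag{1}
$$

where $\omega$ is unknown. The leader is node $0$ of a graph $\bar{\mathcal G}$, and the followers form the set $\mathcal V=\{1,\dots,N\}$. Let $a_{ij}=1$ if follower $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. The observer of [1] is

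$$
\dot\eta_i=S(\omega_i)\eta_i+\mu_1e_{vi},\qquad
\dot\omega_i=\mu_2\phi(e_{vi})\eta_i,\qquad
e_{vi}=\sum_{j=0}^Na_{ij}(\eta_j-\eta_i), \tag{2}
$$

where $\eta_0=v$, $\phi(x)=[-x_2\;\;x_1]$ and $\mu_1,\mu_2>0$. Put $\tilde\eta_i=\eta_i-v$ and $\tilde\omega_i=\omega_i-\omega$, and let $\eta,\tilde\eta,\tilde\omega$ be the stacked vectors. The *lock time* with tolerance $\epsilon\in(0,1]$ is

$$
T_\epsilon=\inf\{T\ge0:\ \|\tilde\eta(t)\|+\|\tilde\omega(t)\|\le\epsilon\ \text{ for all }t\ge T\}.
$$

**Problem 1.** Determine the transient of (2) and the leading term of $T_\epsilon$ for large initial frequency errors, and find how small and how large this term can be made by the choice of $\bar{\mathcal G}$.

**Remark 1.** For a leader with several tones, the observer of [1] splits into independent copies of (2). Theorem 1 below therefore applies separately to each tone that satisfies its hypotheses.

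We use two assumptions.

**Assumption 1.** Every follower is reachable from node $0$, and $a_{ij}=a_{ji}$ for $i,j\in\mathcal V$.

**Assumption 2.** For a fixed $B\ge1$ and some $\Delta\ge3$, we have $\|\eta(0)\|\le B$ and $\Delta\le|\tilde\omega_i(0)|\le B\Delta$ for all $i\in\mathcal V$.

**Remark 2.** Assumption 1 is the graph assumption of [1]. Assumption 2 holds, for example, when the observer's initial condition is fixed and $\omega$ is large. The errors may have different signs.

We set $a_{0i}=a_{i0}$ and regard $\bar{\mathcal G}$ as a connected simple graph. The leader has $p=\sum_ia_{i0}$ children. Deleting row and column $0$ of the Laplacian gives a positive definite matrix $H$, whose smallest eigenvalue is denoted by $\lambda$. Put

$$
\gamma=2\mu_1\mu_2r^2 .
$$

In Sections III and IV, the positive constants $K,c$ and those implied by $O(\cdot)$ depend only on $\bar{\mathcal G},\mu_1,\mu_2,r,B$. Their values may change from line to line.

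## III. A Growth Process on the Communication Graph

For $L\subseteq\mathcal V$, let the *potential* $h^L$ equal $1$ at node $0$, vanish on $\mathcal V\setminus L$, and satisfy $\sum_ja_{ij}(h^L_j-h^L_i)=0$ for $i\in L$. In matrix formulas, we omit the entry at node $0$. Define the *currents*

$$
I^L=H(\mathbf 1-h^L).
$$

Thus $I^L_j=0$ for $j\in L$, and $I_j^L=\sum_{i=0}^Na_{ij}h_i^L$ for $j\notin L$. We call $L$ *rooted* if $L\cup\{0\}$ induces a connected graph. The following standard facts are proved in the Appendix.

**Lemma 1.** Under Assumption 1:

(i) $0\le h^L\le\mathbf 1$ and $I^L\ge0$. Moreover, $I^L\ne0$ unless $L=\mathcal V$.

(ii) If $L\subseteq L'$ and $j\notin L'$, then $I^L_j\le I_j^{L'}$.

(iii) If $L$ is rooted, then $h^L_i>0$ on $L$, and $I_j^L>0$ exactly when $j\notin L$ has a neighbor in $L\cup\{0\}$.

**Definition 1.** Given $u(0)\in(0,\infty)^N$, the *growth trajectory* is the continuous piecewise linear solution of

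$$
\frac{du_i}{ds}=-\big(I_i^{L(s)}\big)^2,\qquad L(s)=\{i:u_i(s)=0\}. \tag{3}
$$

Let $\sigma_i$ be the first zero of $u_i$, and let $\sigma_{\max}=\max_i\sigma_i$. The *filling time* $\mathcal T=\mathcal T(\bar{\mathcal G})$ is the value of $\sigma_{\max}$ for $u(0)=\mathbf 1$.

By Lemma 1, the sets $L(s)$ are rooted and increase to $\mathcal V$ in at most $N$ stages. Each stage is computed by solving one linear system. If $u(s)$ is a growth trajectory, so is $\beta u(s/\beta)$ for $\beta>0$. We write $c_0$ for the smallest positive value of $(I_j^L)^2$ over all $j$ and $L$.

**Lemma 2.** Under Assumption 1, let $u,u'$ be growth trajectories with $\max_i|u_i(0)-u_i'(0)|\le\varepsilon$. Then $|\sigma_i-\sigma_i'|\le N\varepsilon/c_0$ for all $i$. Consequently, $L(s)=L'(s)$ outside a set of measure at most $K\varepsilon$, and $\|u(s)-u'(s)\|\le K\varepsilon$ for all $s$.

*Proof.* Label the followers so that $\sigma_1\le\dots\le\sigma_N$, and put $\beta=\varepsilon/c_0$. We claim that $\sigma_k'\le\sigma_k+k\beta$. Otherwise, take the first $k$ for which this fails.

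For $s<\sigma_k$, we have $L(s)\subseteq L'(s+(k-1)\beta)$, and neither set contains $k$. By Lemma 1(ii), $u_k'$ has decreased by at least $u_k(0)$ at time $\sigma_k+(k-1)\beta$. Its current is then positive, so it loses at least $c_0\beta=\varepsilon$ more by time $\sigma_k+k\beta$. Hence it has reached zero, a contradiction.

Exchanging $u$ and $u'$ gives the first assertion. The other two follow from it and (3). ∎

The filling time is explicit for the following graphs. A *layered graph* of type $(n_1,\dots,n_q)$ has layers $\mathcal V_0=\{0\},\mathcal V_1,\dots,\mathcal V_q$ of sizes $n_0=1,n_1,\dots,n_q$. Consecutive layers are completely joined, edges inside a layer are arbitrary, and there are no other edges.

**Proposition 1.** For a layered graph,

$$
\mathcal T=\sum_{k=1}^q(n_kR_k)^2,\qquad R_k=\sum_{i=1}^k\frac1{n_{i-1}n_i}. \tag{4}
$$

*Proof.* For $L=\mathcal V_1\cup\dots\cup\mathcal V_{k-1}$, substitution shows that $h^L=1-R_i/R_k$ on $\mathcal V_i$ for $i\le k$. Each node of $\mathcal V_k$ receives the current $1/(n_kR_k)$, and later layers receive none. Stage $k$ therefore lasts $(n_kR_k)^2$. ∎

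## IV. Transient of the Adaptive Distributed Observer

In the lemmas and proofs of this section, we take $\mu_1=r=1$. This is achieved by using the time $\mu_1t$ and dividing frequencies by $\mu_1$ and states by $r$, which replaces $\mu_2$ by $\mu_2r^2/\mu_1^2$. By the scaling property of (3), the conclusions transfer back with different constants.

Identify $x\in\mathbb R^2$ with $x_2+\jmath x_1$. Then $S(\omega)$ is multiplication by $\jmath\omega$, and $\phi(x)y=\operatorname{Im}(\bar yx)$. With $z_i=\eta_i/v$, $\delta_i=\tilde\omega_i$ and $w=\dot z$, system (2) becomes

$$
w_i=\jmath\delta_iz_i+e_i,\qquad \dot\delta_i=\tfrac\gamma2\operatorname{Im}(\bar z_ie_i),\qquad e=H(\mathbf 1-z). \tag{5}
$$

Multiplying the first equation by $\bar z_i$ and by $\bar e_i$, and taking real parts, gives

$$
\tfrac12\tfrac{d}{dt}|z_i|^2=\operatorname{Re}(\bar z_ie_i), \tag{6}
$$

$$
\tfrac1\gamma\tfrac d{dt}\delta_i^2=-|e_i|^2+\operatorname{Re}(\bar e_iw_i). \tag{7}
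$$

For $L\subseteq\mathcal V$, put $U=\mathcal V\setminus L$ and $x=z-h^L$. Then

$$
x_U=z_U,\qquad e=I^L-Hx,\qquad e_L=-H_{LL}x_L-H_{LU}z_U. \tag{8}
$$

Define $W_L=\frac12x_L^*H_{LL}x_L+\gamma^{-1}\|\delta_L\|^2$. By (7) and (8),

$$
\dot W_L=-\|e_L\|^2-\operatorname{Re}\big((H_{LU}z_U)^*w_L\big). \tag{9}
$$

For $L=\mathcal V$, this is the Lyapunov identity of [1]. We will use it with a different $L$ in each stage.

**Lemma 3.** Under Assumptions 1 and 2, let

$$
t_*=(2/\lambda)\log\Delta,\qquad \rho=\log\Delta+\Delta\|\eta(0)\|.
$$

Then $\|z(t)\|\le K$ for $t\ge0$, $\|w(t)\|\le K$ for $t\ge t_*$, and $|\delta_i(t)^2-\delta_i(0)^2|\le K\rho$ for $t\le t_*$. Moreover, for every $L\subseteq\mathcal V$ and $t\ge0$,

$$
\tfrac d{dt}\|w\|^2\le-\lambda\|w\|^2+K\big(\|e_L\|^2+\|z_U\|^2\big). \tag{10}
$$

*Proof.* Summing (6) gives $\frac12\frac d{dt}\|z\|^2\le-\lambda\|z\|^2+\|H\mathbf 1\|\|z\|$. Hence $\|z\|+\|e\|\le K$. Differentiating (5) gives

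$$
\dot w_i=\jmath\delta_iw_i-(Hw)_i+\jmath\dot\delta_iz_i .
$$

The first term does not affect $\|w\|^2$. The last has modulus at most $\frac\gamma2|z_i|^2|e_i|\le K\min\{|z_i|,|e_i|\}$. Young's inequality yields (10).

It follows that $\|w(t)\|\le K+\exp(-\lambda t/2)\|w(0)\|$, where $\|w(0)\|\le K(1+\Delta\|\eta(0)\|)$. This bounds $w$ after $t_*$. Integrating (7) gives the estimate on $[0,t_*]$. ∎

The next lemma describes one stage, with an error term that is bounded in the lemma after it.

**Lemma 4.** Under Assumptions 1 and 2, let $L\ne\mathcal V$ be rooted. Let $J=[t_0,t_1]$ with $t_*\le t_0\le t_1<\infty$, and suppose that $\delta_j\ne0$ on $J$ for all $j\in U$. Put

$$
E=1+\|\delta_L(t_0)\|^2+\sum_{j\in U}\int_J\delta_j^{-2}\,dt .
$$

Then $\int_J\|z-h^L\|^2dt\le KE$. Moreover, for all $i\in\mathcal V$ and $t,t'\in J$,

$$
\big|\delta_i(t')^2-\delta_i(t)^2+\gamma(I_i^L)^2(t'-t)\big|\le KE. \tag{11}
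$$

*Proof.* By (5) and Lemma 3, $|\delta_jz_j|\le K$ on $J$. Hence $\int_J\|z_U\|^2\le KE$. Let $X=\int_J\|e_L\|^2$ and $Y=\int_J\|w\|^2$. Since $W_L(t_0)\le KE$, integrating (9) and (10) gives

$$
X\le KE+K\sqrt{EY},\qquad Y\le K(E+X).
$$

Thus $X+Y\le KE$, and (8) yields

$$
\int_J\big(\|x\|^2+\|w\|^2\big)\,dt\le KE. \tag{12}
$$

We next show that, for every subinterval $J'\subseteq J$,

$$
\Big\|\int_{J'}\operatorname{Re}x\,dt\Big\|\le KE. \tag{13}
$$

Since $I^L$ is real, (5) and (8) give, for $j\in U$,

$$
\operatorname{Re}x_j=\delta_j^{-1}\operatorname{Im}\big(w_j+(Hx)_j\big).
$$

By (12) and the Cauchy–Schwarz inequality, these components satisfy (13). For $i\in L$, equation (6) reads

$$
h_i^L\operatorname{Re}e_i=\tfrac12\tfrac d{dt}|z_i|^2-\operatorname{Re}(\bar x_ie_i).
$$

Here $h_i^L>0$ and $|e_i|\le K\|x\|$, so $|\int_{J'}\operatorname{Re}e_i|\le KE$. Solving the last equation of (8) for $x_L$ completes the proof of (13).

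Finally, substituting $e=I^L-Hx$ into (7) gives

$$
\tfrac1\gamma\tfrac d{dt}\delta_i^2+(I_i^L)^2
=2I_i^L(H\operatorname{Re}x)_i+I_i^L\tfrac d{dt}\operatorname{Re}z_i+O\big(\|x\|^2+\|w\|^2\big).
$$

Integrating this identity and using (12), (13) and the bound on $z$ proves (11). ∎

**Lemma 5.** There is a constant $R\ge1$, independent of $\Delta$, with the following property. In Lemma 4, suppose also that every $j\in U$ satisfies

(a) $|\delta_j|\ge R$ on $J$ and $|\delta_j(t_0)|\le2B\Delta$;

(b) $\delta_j(t_0)^2\ge\Delta^2/2$ if $I_j^L=0$.

Then $E\le K\big(\|\delta_L(t_0)\|^2+\log\Delta\big)$.

*Proof.* Some $j\in U$ has a positive current. Applying (11) to it gives

$$
t_1-t_0\le K(\Delta^2+E). \tag{14}
$$

There are constants $c,K'$, independent of $R$, such that

$$
\delta_j(t)^2\ge c(t_1-t)-K'E,\qquad j\in U,\ t\in J .
$$

Indeed, if $I_j^L>0$, this follows from (11) on $[t,t_1]$. If $I_j^L=0$, it follows from (11) on $[t_0,t]$, together with (b) and (14).

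Where $t_1-t\le2K'E/c$, we use $\delta_j^2\ge R^2$. Elsewhere, $\delta_j^2\ge\max\{1,c(t_1-t)/2\}$. With (14), this gives

$$
E\le1+\|\delta_L(t_0)\|^2+\frac{2NK'}{cR^2}E+K\log(\Delta^2+E).
$$

Choose $R$ so that $2NK'/(cR^2)\le1/2$. The last term is at most $E/4+O(\log\Delta)$, and the result follows. ∎

We can now state the main result, in the original units.

**Theorem 1.** Consider (1) and (2) under Assumptions 1 and 2, with any $\mu_1,\mu_2>0$. Let $u$ be the growth trajectory with $u_i(0)=\tilde\omega_i(0)^2$, and let $\rho=\log\Delta+\Delta\|\eta(0)\|$. There exist $K,\Delta_0$, depending only on $\bar{\mathcal G},\mu_1,\mu_2,r,B$, such that the following hold for $\Delta\ge\Delta_0$ and all $i\in\mathcal V$:

(i) $\displaystyle\sup_{t\ge0}\big|\tilde\omega_i(t)^2-u_i(\gamma t)\big|\le K\rho$;

(ii) $\displaystyle\int_0^\infty\big\|\eta_i(t)-h_i^{L(\gamma t)}v(t)\big\|^2dt\le K\rho$;

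(iii) $-K\rho\le T_\epsilon-\sigma_{\max}/\gamma\le K\big(\rho+\log(1/\epsilon)\big)$ for all $\epsilon\in(0,1]$.

*Proof. Parts (i) and (ii).* Let $\hat t_i$ be the first time at which $|\delta_i|\le R$, with $\hat t_i=\infty$ if there is none. Let $\hat L(t)=\{i:\hat t_i\le t\}$. Since $\rho=O(\Delta)$, Lemma 3 gives $\hat t_i>t_*$ for large $\Delta$. We prove, stage by stage, that

$$
\delta_i(t)^2=\delta_i(0)^2-\gamma\int_0^t\big(I_i^{\hat L(t')}\big)^2dt'+O(\rho),\qquad i\in\mathcal V. \tag{15}
$$

On $[0,t_*]$, this follows from Lemma 3.

Let $t_0$ be $t_*$ or one of the $\hat t_i$. Suppose that (15) holds on $[0,t_0]$ and that $L=\hat L(t_0)\ne\mathcal V$ is rooted. For $i\in L$, the integrand in (15) vanishes after $\hat t_i$, so $\delta_i(t_0)^2=O(\rho)$. For $j\in U$, we have $\delta_j(t_0)^2\le B^2\Delta^2+O(\rho)$. If also $I_j^L=0$, the integrand vanishes on $[0,t_0]$ by Lemma 1(ii), so $\delta_j(t_0)^2\ge\Delta^2-O(\rho)$.

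Thus, for large $\Delta$, Lemma 5 gives $E=O(\rho)$ on every finite interval $[t_0,t_1]$ with $t_1\le\min_{j\in U}\hat t_j$. By (14), this minimum is finite. By (11), formula (15) extends up to it. A follower $j$ that attains the minimum has $I_j^L>0$, since otherwise $\delta_j^2$ would remain at least $\Delta^2-O(\rho)$. The enlarged set is therefore rooted.

There are at most $N$ stages, so the constants remain independent of $\Delta$. We conclude that $\hat t=\max_i\hat t_i$ is finite and that (15) holds on $[0,\hat t\,]$.

Put $W=W_{\mathcal V}$. We have $W(\hat t)=O(\rho)$ and $\dot W=-\|e\|^2$. Hence (15) holds for all $t\ge0$, and $\int_{\hat t}^\infty\|z-\mathbf 1\|^2=O(\rho)$. Adding the contributions of $[0,t_*]$ and of the stages gives

$$
\int_0^\infty\big\|z-h^{\hat L(t)}\big\|^2dt=O(\rho). \tag{16}
$$

Now define

$$
u_i'(\gamma t)=\gamma\int_t^\infty\big(I_i^{\hat L(t')}\big)^2dt' .
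$$

The integrand is positive just before $\hat t_i$ and zero afterwards. So $u_i'(\gamma t)=0$ exactly when $i\in\hat L(t)$. This means that $u'$ is an exact growth trajectory, with $\sigma_i'=\gamma\hat t_i$.

Evaluating (15) at $\hat t_i$ gives $u_i'(0)=u_i(0)+O(\rho)$. Then (15) reads $\delta_i(t)^2=u_i'(\gamma t)+O(\rho)$. Lemma 2 and (16) yield (i), (ii) and

$$
\hat t=\sigma_{\max}/\gamma+O(\rho). \tag{17}
$$

*Part (iii).* Let $t\ge\hat t$ and $x=z-\mathbf 1$. By (5), $\|w(t)\|^2\le KW(t)$. Thus (9) and (10), with $L=\mathcal V$, give

$$
\int_t^\infty\big(\|x\|^2+\|e\|^2+\|w\|^2\big)\le KW(t).
$$

Also, $\jmath\delta_i=w_i-e_i-\jmath\delta_ix_i$, and $\delta_i^2\le\gamma W(t)$ on $[t,\infty)$. Therefore

$$
\int_t^\infty W\le K\big(1+W(t)\big)W(t).
$$

Since $W$ is nonincreasing, it is halved within a time $2K(1+W(t))$. Starting at $\hat t$, a total of $n$ halvings takes at most $2K(n+2W(\hat t))$. Taking $n=O(1+\log\rho+\log(1/\epsilon))$ and using (17) proves the upper bound.

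For the lower bound, Lemma 1(i) gives $\sum_iu_i(s)\ge c_0(\sigma_{\max}-s)$. At $s=\gamma T_\epsilon$, the left side is $O(\rho)$ by (i). ∎

**Corollary 1.** Under Assumption 1, the following hold.

(i) If $\eta(0)=0$ and $|\tilde\omega_i(0)|=\Delta$ for all $i$, then, as $\Delta\to\infty$,

$$
T_\epsilon=\frac{\mathcal T(\bar{\mathcal G})\,\Delta^2}{2\mu_1\mu_2r^2}+O\big(\log(\Delta/\epsilon)\big).
$$

(ii) If $\|\eta(0)\|\le B$ and $|\omega_i(0)|\le B$ for all $i$, then $T_\epsilon=\mathcal T\omega^2/\gamma+O(\omega+\log(1/\epsilon))$ as $\omega\to\infty$.

*Proof.* In case (i), $u(0)=\Delta^2\mathbf 1$. In case (ii), Assumption 2 holds for large $\omega$ with $\Delta=\omega/2$ and with $\max\{B,3\}$ in place of $B$. Moreover, $u(0)=\omega^2\mathbf 1+O(\omega)$. Apply Theorem 1 and Lemma 2. ∎

**Remark 3.** An exponential error bound with the same rate and overshoot factor for all initial conditions would give $T_\epsilon=O(\log(\Delta/\epsilon))$. Corollary 1 rules this out for every admissible graph and every fixed pair of gains.

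## V. The Fastest and the Slowest Networks

We now optimize the coefficient $\mathcal T$. Thus the limit $\Delta\to\infty$ is taken first, for each graph. Throughout this section $u(0)=\mathbf 1$, so that

$$
\int_0^{\mathcal T}\big(I_j^{L(s)}\big)^2ds=1,\qquad j\in\mathcal V. \tag{18}
$$

Label the followers so that $\sigma_1\le\dots\le\sigma_N$. For $s<\mathcal T$, the set $L(s)$ is then one of the sets $L_k=\{1,\dots,k-1\}$, $1\le k\le N$. Sums over $i<k$ or $j<k$ include node $0$. For $i<k$, put

$$
d_i^k=\sum_{j<k}a_{ij},\qquad f_i^k=\sum_{j\ge k}a_{ij}.
$$

We will compare $h^{L_k}$ with the potentials obtained by giving conductance $\theta>0$ to the edges leaving $L_k\cup\{0\}$. Let $y^{k,\theta}$ minimize

$$
\mathcal E_{k,\theta}(y)=\sum_{i<j<k}a_{ij}(y_i-y_j)^2+\theta\sum_{i<k}f_i^ky_i^2
$$

subject to $y_0=1$. It is the unique solution of

$$
y_0=1,\qquad (d_i^k+\theta f_i^k)\,y_i=\sum_{j<k}a_{ij}y_j,\quad 1\le i<k. \tag{19}
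$$

Its entries lie in $[0,1]$. It is dominated by every *supersolution*, that is, every vector with $y_0=1$ that satisfies the other relations in (19) with $\ge$ in place of $=$ (see the Appendix). For $\theta=1$, it agrees with $h^{L_k}$. Write $g^k=y^{k,3/2}$ and $\tilde g^k=y^{k,1/2}$.

**Lemma 6.** Under Assumption 1, for $1\le k\le N$:

(i) $\sum_{i<k}f_i^kg_i^k\le p$ and $\sum_{i<k}f_i^k\tilde g_i^k\le2p$;

(ii) $g_i^k\le g_i^{k+1}$ and $(h_i^{L_k})^2\le g_i^k\tilde g_i^k$ for $i<k$.

Moreover, the numbers $P_k=\sum_{i<k}a_{ik}g_i^k$ satisfy

(iii) $\sum_{k=1}^NP_k\le3(Np)^{2/3}$.

*Proof. Part (i).* Summing (19) gives

$$
\theta\sum_{1\le i<k}f_i^ky_i=\sum_{1\le i<k}a_{i0}(1-y_i)\le p-f_0^k .
$$

Hence $\sum_{i<k}f_i^ky_i\le p\max\{1,1/\theta\}$.

*Part (ii).* The equation for $g^{k+1}$ at a node $1\le i<k$ can be written as

$$
\big(d_i^k+\tfrac32f_i^k\big)g_i^{k+1}=\sum_{j<k}a_{ij}g_j^{k+1}+a_{ik}\big(g_k^{k+1}+\tfrac12g_i^{k+1}\big).
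$$

So $g^{k+1}$ is a supersolution for the problem that defines $g^k$.

Next, put $\nu_i=(g_i^k\tilde g_i^k)^{1/2}$. By the Cauchy–Schwarz inequality and (19),

$$
\sum_{j<k}a_{ij}\nu_j\le\sqrt{\big(d_i^k+\tfrac32f_i^k\big)\big(d_i^k+\tfrac12f_i^k\big)}\;\nu_i\le(d_i^k+f_i^k)\nu_i .
$$

So $\nu$ is a supersolution for $\theta=1$.

*Part (iii).* We use a discrete form of Hadamard's variation of the domain. Extending $g^k$ by zero at node $k$ gives a competitor for $g^{k+1}$. Therefore

$$
\mathcal E_{k+1,3/2}(g^{k+1})\le\mathcal E_{k,3/2}(g^k)-\tfrac12\sum_{i<k}a_{ik}(g_i^k)^2 .
$$

Since $\mathcal E_{1,3/2}(g^1)=3p/2$, summation yields

$$
\sum_{k=1}^N\sum_{i<k}a_{ik}(g_i^k)^2\le3p. \tag{20}
$$

Let $m=(Np)^{1/3}$, and split the edges $(i,k)$, $i<k$, into two classes. By (i), those with $f_i^k>m$ contribute at most $p/m$ to each $P_k$.

For fixed $i$, the values $f_i^k$ at its neighbors $k>i$ are distinct positive integers. Hence at most $Nm$ edges have $f_i^k\le m$. By (20) and the Cauchy–Schwarz inequality, they contribute at most $\sqrt{3pNm}$ to $\sum_kP_k$. Altogether,

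$$
\sum_kP_k\le\frac{Np}m+\sqrt{3pNm}=(1+\sqrt3)(Np)^{2/3}. \qquad ∎
$$

**Theorem 2.** For $1\le p\le N$, let $\mathcal T_{\min}(N,p)$ be the least filling time among graphs that satisfy Assumption 1 and have $N$ followers, $p$ of which are children of the leader. Then

$$
\max\Big\{1,\ \frac{N^{4/3}}{6\,p^{5/3}}\Big\}\le\mathcal T_{\min}(N,p)\le1+\frac{36\,N^{4/3}}{p^{5/3}} .
$$

*Proof.* The first stage always lasts one unit of time, so $\mathcal T\ge1$. For $j\ge k$, Lemma 6(ii) and the Cauchy–Schwarz inequality give

$$
\big(I_j^{L_k}\big)^2\le\Big(\sum_{i<k}a_{ij}g_i^k\Big)\Big(\sum_{i<k}a_{ij}\tilde g_i^k\Big)\le P_j\sum_{i<k}a_{ij}\tilde g_i^k .
$$

In particular, $P_j>0$ by (18). Dividing by $P_j$, summing over $j$ and using Lemma 6(i), we obtain

$$
\sum_j\frac{\big(I_j^{L(s)}\big)^2}{P_j}\le2p,\qquad s<\mathcal T .
$$

Integrate this inequality. By (18) and Lemma 6(iii),

$$
2p\,\mathcal T\ge\sum_j\frac1{P_j}\ge\frac{N^2}{\sum_jP_j}\ge\frac{N^2}{3(Np)^{2/3}},
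$$

which is the lower bound.

For the upper bound, let $m=\lceil(Np)^{1/3}\rceil$, so that $m\le N$ and $m\le2(Np)^{1/3}$. Take a layered graph whose first layer has size $p$ and whose later layers have size $m$, except that the last may be smaller. There are at most $N/m+1\le2N/m$ later layers.

Since $n_kR_k=n_kR_{k-1}+1/n_{k-1}$, enlarging the last of them to size $m$ can only increase (4). After this enlargement,

$$
R_k\le\frac1p+\frac1{pm}+\frac N{m^3}\le\frac3p .
$$

Thus $\mathcal T\le1+(2N/m)(3m/p)^2\le1+36N^{4/3}p^{-5/3}$. ∎

**Theorem 3.** Let $\mathcal T_{\max}(N)$ be the greatest filling time among graphs with $N$ followers that satisfy Assumption 1. Then

$$
\frac{N^2}4\le\sqrt{\mathcal T_{\max}(N)}\le\frac{N^2}4+N^{3/2}.
$$

*Proof.* Take $m=\lfloor N/2\rfloor$ layers of size one, followed by a layer of size $N-m$. The last term of (4) is $(m(N-m)+1)^2\ge N^4/16$. This gives the lower bound.

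Now consider any graph, and put $\sigma_0=0$. For each follower $j$, choose a neighbor $\pi(j)$ with the smallest value of $\sigma$. By Lemma 1(iii), $I_j^{L(s)}>0$ exactly when $\sigma_{\pi(j)}\le s<\sigma_j$. Hence $\sigma_{\pi(j)}<\sigma_j$, and (18) gives

$$
\int_0^{\mathcal T}I_j^{L(s)}ds\le\sqrt{\sigma_j-\sigma_{\pi(j)}} . \tag{21}
$$

Iterating $\pi$ from follower $N$ produces a path to node $0$, of length $d$ say. For $s<\mathcal T$, the potential $h=h^{L(s)}$ falls from $1$ to $0$ along this path. Therefore

$$
\sum_jI_j^{L(s)}=(\mathbf 1-h)^TH(\mathbf 1-h)=\sum_{0\le i<j\le N}a_{ij}(h_i-h_j)^2\ge\frac1d .
$$

The differences $\sigma_j-\sigma_{\pi(j)}$ add up to $\mathcal T$ over the $d$ followers on the path. For each other follower, the difference is at most $\mathcal T$. Summing (21) thus gives

$$
\mathcal T/d\le\sqrt{d\,\mathcal T}+(N-d)\sqrt{\mathcal T}.
$$

Hence $\sqrt{\mathcal T}\le d(N-d)+d^{3/2}$, which proves the upper bound. ∎

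**Remark 4.** Adding links never lowers an eigenvalue of $H$, but it can greatly increase the lock time. By (4), a path with the leader at one end has $\mathcal T=N(N+1)(2N+1)/6$. Joining its middle node to all later nodes raises this to at least $N^4/16$. Similarly, the complete follower graph with $p=1$ and $N\ge2$ has $\mathcal T=N^2+1$, while one of its spanning subgraphs has $\mathcal T\le1+36N^{4/3}$. This is a transient form of Braess's paradox, which is known for the existence of synchronized states in oscillator networks [15].

## VI. Tracking Transient of Multiple Euler–Lagrange Systems

Let the followers be

$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,
$$

and let $q_0=Cv$ be the desired position. As in [1], $M_i$ is symmetric and uniformly positive definite, $\dot M_i-2C_i$ is skew symmetric, and the dynamics are linear in an unknown vector $\Theta_i$. The control law of [1] consists of (2) and

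$$
\begin{aligned}
\dot q_{ri}&=CS(\omega_i)\eta_i-\alpha(q_i-C\eta_i), & \zeta_i&=\dot q_i-\dot q_{ri},\\
\tau_i&=-K_i\zeta_i+Y_i\hat\Theta_i, & \dot{\hat\Theta}_i&=-\Lambda_i^{-1}Y_i^T\zeta_i.
\end{aligned} \tag{22}
$$

Here $\alpha>0$, the matrices $K_i,\Lambda_i$ are positive definite, and $Y_i\Theta_i=M_i\ddot q_{ri}+C_i\dot q_{ri}+G_i$.

Put $\xi_i=q_i-C\eta_i$, $\tilde\Theta_i=\hat\Theta_i-\Theta_i$ and $V_i=\frac12(\zeta_i^TM_i\zeta_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i)$. By [1, Theorem 1] and its proof, the closed-loop solutions exist for all $t\ge0$ and satisfy

$$
\dot V_i=-\zeta_i^TK_i\zeta_i,\qquad \dot\xi_i+\alpha\xi_i=\zeta_i-\mu_1Ce_{vi}. \tag{23}
$$

**Theorem 4.** Consider the leader (1) and the control law (2), (22) under Assumption 1. Fix the graph, the plants, $C$, the gains and all initial conditions. Let $L(s)$ be given by (3) with $u(0)=\mathbf 1$. Then, as $\omega\to\infty$,

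$$
\int_0^\infty\big\|q_i(t)-h_i^{L(\gamma t/\omega^2)}q_0(t)\big\|^2dt=O(\omega), \tag{24}
$$

$$
\int_0^\infty\|q_i-q_0\|^2dt=\frac{\|C\|_F^2\,\omega^2}{4\mu_1\mu_2}\int_0^{\mathcal T}\big(1-h_i^{L(s)}\big)^2ds+O(\omega^{3/2}). \tag{25}
$$

*Proof.* Since $V_i(0)$ does not depend on $\omega$, (23) shows that $\zeta_i$ is $O(1)$ in $L^2(0,\infty)$. Next, $W_{\mathcal V}(0)+\|w(0)\|^2=O(\omega^2)$. So (9) and (10), with $L=\mathcal V$, show that $e$ and $\dot e$ are $O(\omega)$ in $L^2$.

In complex notation and in the original time,

$$
e_{vi}=e_iv=\dot\psi+\chi,\qquad \psi=\frac{e_iv}{\jmath\omega},\qquad \chi=-\frac{\dot e_iv}{\jmath\omega}.
$$

Both $\psi$ and $\chi$ are $O(1)$ in $L^2$. Regard them as vectors in $\mathbb R^2$, and put $y=\xi_i+\mu_1C\psi$. By (23),

$$
\dot y+\alpha y=\zeta_i+\mu_1C(\alpha\psi-\chi),\qquad y(0)=O(1).
$$

Hence $y$, and therefore $\xi_i$, is $O(1)$ in $L^2$. Since $\tilde\omega_i(0)^2=\omega^2+O(\omega)$, Theorem 1(ii) and Lemma 2 now give (24).

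On any bounded interval $J$, we have $\int_J\|q_0\|^2dt=\frac12r^2\|C\|_F^2|J|+O(1/\omega)$. Summing over the stages shows that the squared $L^2$ norm of $(1-h_i^{L(\gamma t/\omega^2)})q_0$ equals the main term of (25), up to $O(1/\omega)$. By (24) and the Cauchy–Schwarz inequality, the remaining terms are $O(\omega^{3/2})$. ∎

**Remark 5.** In the mean-square sense of (24), a follower stays at the origin until it locks. It then moves in phase with the leader, at the fraction $h_i^L$ of the desired amplitude. This fraction rises in steps as other followers lock.

## VII. An Example

Consider six followers with the edges

$$
\{0,1\},\ \{1,2\},\ \{1,3\},\ \{2,4\},\ \{3,4\},\ \{3,5\},\ \{5,6\}.
$$

Solving (3) exactly from $u(0)=\mathbf 1$ gives the following stages.

| Locked set $L$ | $h_1^L$ | Nonzero currents | Stage ends at $s=$ |
|---|---|---|---|
| $\emptyset$ | $0$ | $I_1=1$ | $1$ |
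| $\{1\}$ | $1/3$ | $I_2=I_3=1/3$ | $10$ |
| $\{1,2,3\}$ | $6/13$ | $I_4=5/13,\ I_5=2/13$ | $16.76$ |
| $\{1,\dots,4\}$ | $7/11$ | $I_5=4/11$ | $23.1125$ |
| $\{1,\dots,5\}$ | $11/15$ | $I_6=4/15$ | $37.175$ |

For the values $\mu_1=10$, $\mu_2=20$ and $r=1$ used in [1], Corollary 1(i) gives $T_\epsilon=37.175\,\Delta^2/400+O(\log(\Delta/\epsilon))$. The second column lists the successive relative amplitudes of follower 1.

The effect in Remark 4 already occurs at this size. The path $0,1,\dots,6$ has $\mathcal T=91$, and adding the edges $\{3,5\}$ and $\{3,6\}$ raises this to $114$. The complete follower graph with the leader attached to node 1 has $\mathcal T=37$. Deleting $\{1,5\}$ and $\{1,6\}$ lowers this to $26$.

## VIII. Conclusion

For large and comparable initial frequency errors on an undirected network, we have shown that the adaptive distributed observer of [1] follows a growth process driven by squared electrical currents. This gives the leading terms of the lock time and of the Euler–Lagrange tracking cost. We have also determined the optimal order of the graph coefficient and its asymptotic worst case.

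The error constants in Theorem 1 depend on the graph, so our results do not cover regimes in which $N$ and $\Delta$ grow together. Directed networks also remain to be studied, since identity (9) uses the symmetry of $H$.

## Appendix

We recall some facts about electrical networks; see [14] for background. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. This applies to every $H_{LL}$.

It also applies to the coefficient matrix of (19), whose quadratic form is at least $\min\{1,\theta\}$ times that of $H_{L_kL_k}$. Hence the solution of (19) is nonnegative and is dominated by every supersolution, including the constant vector $\mathbf 1$.

*Proof of Lemma 1.* Let $b_i=a_{i0}$. The restriction of $h^L$ to $L$ is $H_{LL}^{-1}b_L\ge0$. It is at most $\mathbf 1$ because $H_{LL}\mathbf 1\ge b_L$. The formula $I_j^L=\sum_ia_{ij}h_i^L$ for $j\notin L$ then gives $I^L\ge0$. Since $H$ is invertible, $I^L=0$ forces $h^L=\mathbf 1$. This proves (i).

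If $L\subseteq L'$, then $H_{LL}(h^{L'})_L\ge b_L$. Hence $h^{L'}\ge h^L$, which gives (ii).

If $h^L$ vanishes at some $i\in L$, it vanishes at all neighbors of $i$. For rooted $L$, this would propagate to node $0$, where $h^L_0=1$. Thus $h^L>0$ on $L$, and (iii) follows. ∎
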